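# The restricted Erlang-R queue with holding: An arrival theorem and performance guarantees at every system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted Erlang-R model, patients occupy one of $n$ beds and return to one of $s$ nurses with probability $p$ after each visit. When patients who find no bed wait outside, the model has no product form. We study its steady state under Poisson arrivals, exponential times and any stable load. We prove that the arrival theorem of product-form networks survives up to one patient. As a consequence, the holding probability lies between $pC$ and $C/p$, where $C$ is an explicit formula of Erlang-C type. The mean holding time and the probability of waiting for a nurse obey similar bounds. These errors do not depend on size or load, and they vanish as $p\to1$. We also settle a conjecture of van Leeuwaarden, Mathijsen, Sloothaak and Yom-Tov, which places the nurse queue between those of the blocking model and the closed ward. The upper bound holds, even in the hazard rate order. The lower bound fails for every $p$, in suitable systems with short visits. Finally, the wait for a nurse is always stochastically smaller than without a bed constraint.

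## 1 Introduction

A hospital unit can run out of nurses and it can run out of beds. The two shortages interact, because a patient who waits for a nurse keeps a bed occupied. A planner therefore needs to know how both capacities together determine the wait for a bed and the wait for a nurse.

**The restricted Erlang-R model.** Van Leeuwaarden, Mathijsen, Sloothaak and Yom-Tov [14] added a bed constraint to the Erlang-R model of [15]. Patients arrive in a Poisson stream of rate $\lambda$. An admitted patient is first *needy*, and queues in order of arrival for one of $s$ nurses. A visit takes an exponential time of rate $\mu$. Afterwards she leaves with probability $1-p$. Otherwise she is *content* for an exponential time of rate $\delta$, and then becomes needy again. At most $n$ patients are admitted at a time. Under *blocking* the excess is lost, and under *holding* it waits outside.

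**The open questions.** The blocking model has a product form, from which [14] derives limits in the Quality-and-Efficiency-Driven (QED) regime. For the holding model, three matters were left open. First, no approximation was given for the probability of waiting for a bed. Second, the wait for a nurse was approximated by a fixed-point heuristic, which its authors note is not asymptotically correct. Third, simulations led to Conjecture 1 of [14],

$$Q_1^b\preceq_{\rm st}Q_1\preceq_{\rm st}Q_1^c. \tag{1}$$

Here the three variables are the stationary numbers of needy patients under blocking, under holding, and in a closed ward whose beds are always full.

### 1.1 Contributions

All results concern the stable holding model in steady state, with a constant arrival rate.

- **An arrival theorem up to one patient.** At each population level, what an arrival finds and what a departure leaves can be coupled to differ in the status of at most one patient (Theorem 1). The bounds below all rest on this.
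- **Explicit formulas with guaranteed error.** A classical decomposition formula gives the holding probability within the factors $p$ and $1/p$ (Theorem 2). It gives the delay probability within an additive error $(1-p^2)/p$ (Theorem 3). The medical unit studied in [14] has $p=0.975$, so its holding probability is determined within 2.6%, for any stable choice of nurses and beds. For small $p$ these bounds are weak.
- **The conjecture.** The right inequality in (1) is true (Theorem 4). The left one is false, and in systems with short visits it can fail by an arbitrarily large factor (Theorem 6).
- **Safety of Erlang-C staffing.** For every $p$, a bed constraint with holding makes the wait for a nurse stochastically smaller (Theorem 5).

Section 6 applies these results to the QED regime. All proofs are in the appendices.

## 2 Literature review

The closed ward was analyzed by de Véricourt and Jennings [6], and the open Erlang-R model by Yom-Tov and Mandelbaum [15]. Campello et al. [4] study related models of case managers. The closest work is [14], see also [10, Chapter 5]. It gives the stability condition and the bound $Q_1^b\preceq_{\rm st}Q_1+H$, where $H$ is the holding queue. A revised manuscript [16] has since appeared. Our comparisons and statement numbers refer to [14].

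**Semi-open networks.** The holding model is a semi-open queueing network. The approximation that we analyze replaces the inner network by a single load-dependent server, and goes back to Avi-Itzhak and Heyman [2] and Courtois [5]. Courtois justifies it by a separation of time scales. Later work [7, 11] develops related approximations and tests them numerically. The formula is thus not new. What we add is an error bound free of size and load, and relative rather than absolute for the holding probability. We know of no earlier bound of this kind.

**Methods.** For arrival theorems in product-form networks, see [9]. Describing a planar probability flow by a potential on the faces is standard, see [1]. Our main step is to show that in the holding model this potential obeys two minimum principles. We combine these with Poisson equations, as in the Markov reward approach [13] and Stein's method for birth-death chains [3]. We also use a variation-diminishing argument [8] and a standard coupling of event counts [12].

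## 3 Models and performance measures

### 3.1 Two-dimensional Markov process

Throughout, $s,n\ge1$ and $0<p<1$. Put

$$q=1-p,\quad \Lambda=\lambda/q,\quad \theta=\delta/p,\quad \nu(j)=\mu\,(j\wedge s),\quad R_1=\Lambda/\mu,\quad R_2=\Lambda/\theta .$$

Let $H$, $Q_1$ and $Q_2$ count the holding, needy and content patients, and let $N=H+Q_1+Q_2$. Then $(N,Q_2)$ is a Markov process on $\{(m,k):0\le k\le m\wedge n\}$. State $(m,k)$ has $j=(m\wedge n)-k$ needy patients, and moves to

$$(m+1,k),\quad (m-1,k),\quad (m,k+1),\quad (m,k-1)\qquad\text{at rates}\qquad \lambda,\quad q\nu(j),\quad p\nu(j),\quad \delta k .$$

We write $\pi(m,k)$ for the stationary law and $\alpha(m,k)=\nu(j)\pi(m,k)$ for the rate of completed visits. Both are zero outside the state space. Level crossing gives

$$\Lambda\,\mathbb P(N=m)=\mathbb E[\nu(Q_1);N=m+1],\qquad\text{so that}\qquad \mathbb E\,\nu(Q_1)=\Lambda. \tag{2}$$

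### 3.2 Product-form benchmarks

For $j$ needy and $k$ content patients, define

$$w(j,k)=\frac{\Lambda^j}{\nu(1)\cdots\nu(j)}\,\frac{R_2^k}{k!},\qquad Z_m=\sum_{j+k=m}w(j,k).$$

The *open* model (superscript $o$) has law proportional to $w$, so $Q_1^o$ is distributed as in the Erlang-C model with load $R_1$. The *blocking* model (superscript $b$) has law proportional to $w$ on $j+k\le n$. With $m$ beds its blocking probability is $B_m=Z_m/(Z_0+\dots+Z_m)$.

In the *closed ward* with $m$ patients, the needy count $J_m$ has law $w(j,m-j)/Z_m$, and $Q_1^c=J_n$. Thus

$$\nu(j+1)\,\mathbb P(J_m=j+1)=\theta(m-j)\,\mathbb P(J_m=j). \tag{3}$$

This law is log-concave, and it increases with $m$ in likelihood ratio order. The throughput $T_m=\mathbb E\,\nu(J_m)=\theta\,\mathbb E[m-J_m]$ is strictly increasing in $m$. By [14, Proposition 1], the holding model is stable if and only if

$$\rho:=\Lambda/T_n<1,$$

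which we assume from now on.

The *decomposition* approximates $N$ by a variable $\tilde N$ with weights $Z_m$ for $m\le n$ and $Z_n\rho^{m-n}$ for $m>n$. Given $\tilde N=m$, it takes the needy count to be $J_{m\wedge n}$.

### 3.3 Performance measures

Following [14], let $\mathbb P({\rm hold})=\mathbb P(N\ge n)$ and $\mathbb P({\rm delay})=\mathbb P(Q_1\ge s)$. Their values under the decomposition are

$$C=\frac{B_n}{1-\rho+\rho B_n},\qquad d=(1-\rho C)\,\mathbb P(Q_1^b\ge s)+\rho C\,\mathbb P(Q_1^c\ge s). \tag{4}$$

We also consider the exact wait $W$ of a typical request for a nurse. Regard a departure with immediate replacement as a completion followed by a request. By level crossing, requests that find $j$ other needy patients then occur at rate $\nu(j+1)\mathbb P(Q_1=j+1)$. Hence

$$\mathbb P(W>t)=s\mu\sum_{l\ge0}\frac{\mathbb P(Q_1>s+l)}{\mathbb E\,\nu(Q_1)}\,e^{-s\mu t}\frac{(s\mu t)^l}{l!}. \tag{5}$$

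The same formula holds in the open, blocking and closed models.

## 4 Performance bounds for Erlang-R with holding

### 4.1 An arrival theorem

Let $K_m^a$ be the number of content patients seen by an arrival who finds $N=m$. Let $K_m^d$ be the number left by a departure who leaves $N=m$. By (2),

$$\mathbb P(K_m^a=k)=\frac{\pi(m,k)}{\mathbb P(N=m)},\qquad \mathbb P(K_m^d=k)=\frac{q\,\alpha(m+1,k)}{\lambda\,\mathbb P(N=m)} .$$

In the open model these two laws are equal. Under holding they can differ, but only slightly.

**Theorem 1.** *For every $m\ge0$,*
$$K_m^d\preceq_{\rm st}K_m^a\preceq_{\rm st}K_m^d+1 .$$

The proof is in Appendix A.

### 4.2 The holding queue

**Theorem 2.** *The stationary population satisfies*

$$pB_m\le\mathbb P(N=m\mid N\le m)\le B_m,\qquad 1\le m\le n, \tag{6}$$

$$\frac{\rho}{1-\rho}\le\frac{\mathbb P(N>m)}{\mathbb P(N=m)}\le\frac1p\,\frac{\rho}{1-\rho},\qquad m\ge n, \tag{7}$$

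$$p\le\frac{\mathbb P(N>m)}{\mathbb P(\tilde N>m)}\le\frac1p,\qquad 0\le m\le n. \tag{8}$$

*In particular,*

$$pC\le\mathbb P({\rm hold})\le\frac Cp,\qquad p\,\frac{\rho C}{1-\rho}\le\mathbb E H\le\frac1{p^2}\,\frac{\rho C}{1-\rho}. \tag{9}$$

The proof is in Appendix B. The mean holding time is $\mathbb EH/\lambda$. Because the errors are relative, the bounds stay informative both when holding is rare and when $\rho$ is close to one. The constants $p$ in (6) and $1/p$ in (7) cannot be improved, as shown at the end of Appendix F.

### 4.3 The needy queue

**Theorem 3.** *With $d$ as in (4),*
$$|\mathbb P({\rm delay})-d|\le\frac{1-p^2}{p}.$$

The proof is in Appendix C.

**Managerial insight 1.** When patients need many visits, a unit with a holding room can be evaluated from the blocking model and the closed ward alone. The guaranteed accuracy is set by the mean number of visits $1/(1-p)$, whatever the size of the unit.

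## 5 Stochastic bounds

The two upper bounds in this section have no error term and hold for every $p$.

**Theorem 4.** *For $0\le i<n$,*
$$\mathbb P(Q_1>i\mid Q_1\ge i)\le\mathbb P(Q_1^c>i\mid Q_1^c\ge i).$$
*Consequently $Q_1\preceq_{\rm st}Q_1^c$ and $W\preceq_{\rm st}W^c$.*

**Theorem 5.** *We have $\mathbb P(Q_1\ge i)\le\mathbb P(Q_1^o\ge i)$ for all $i\ge s$, and $W\preceq_{\rm st}W^o$. Moreover, for integers $0\le a\le s$,*
$$\mathbb E[Q_1\wedge a]\ge\mathbb E[Q_1^o\wedge a]\ge\mathbb E[Q_1^b\wedge a]. \tag{10}$$

The proofs are in Appendices D and E.

**Managerial insight 2.** A bed constraint with holding leaves the nurses' workload unchanged and never lengthens the wait for a nurse in distribution. A nurse level that meets a waiting target under the Erlang-C formula meets it for every stable number of beds.

By (10), the left inequality of (1) holds for the number of busy nurses in the increasing concave order. As conjectured, however, it is false. Write ${\rm Er}(m,a)=(a^m/m!)/\sum_{k\le m}(a^k/k!)$.

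**Theorem 6.** *Fix $s,n,p,\lambda,\delta$ with $\rho_0:=R_2/n<1$, and put $\omega=p+q\rho_0$. The holding model is stable for large $\mu$, and for $1\le j\le n$,*

$$\lim_{\mu\to\infty}\frac{\mathbb P(Q_1\ge j)}{\mathbb P(Q_1^b\ge j)}=\frac{1+{\rm Er}(n-j,R_2)\left(\frac{\omega^j}{1-\rho_0}-p^j\right)}{1+{\rm Er}(n,R_2)\,\frac{\rho_0}{1-\rho_0}}. \tag{11}$$

*Consequently, for every $p\in(0,1)$ and $\varepsilon>0$:*

1. *for every $s$, some stable system has $\mathbb P(Q_1\ge n)<\varepsilon\,\mathbb P(Q_1^b\ge n)$;*
2. *some stable system with $s=n-1$ has $\mathbb P({\rm delay})<\varepsilon\,\mathbb P^b({\rm delay})$ and $\mathbb EW<\varepsilon\,\mathbb EW^b$.*

The proof is in Appendix F. For a small example take $n=j=5$, $R_2=2$ and $p=0.01$. The limit in (11) is then about $1.0184/1.0245<1$.

A holding queue tends to form when the beds are filled with content patients, and in those periods few patients can be needy at once. The violations we exhibit concern rare events in systems with short visits, which may explain why simulation did not reveal them.

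## 6 Two-fold QED regime and dimensioning

Fix $\mu,\delta,p$, and let $r=\delta/(\delta+p\mu)$. For $\beta,\gamma>0$, let $\lambda\to\infty$ with

$$s=R_1+\beta\sqrt{R_1}+o(\sqrt{R_1}),\qquad n=R_1/r+\gamma\sqrt{R_1/r}+o(\sqrt{R_1}).$$

Theorem 1 of [14] gives explicit limits $f^b=\lim\sqrt{R_1}B_n$ and $g^b=\lim\mathbb P^b({\rm delay})$. Let $M=\Phi/\phi$ be the ratio of the standard normal distribution function to its density, and put

$$\zeta=\frac{\beta-\gamma\sqrt r}{\sqrt{1-r}},\qquad g^c=\frac{M(-\zeta/\sqrt r)}{\sqrt r\,M(\zeta)+M(-\zeta/\sqrt r)},\qquad \xi=\beta-\sqrt{1-r}\,(1-g^c)\Big(\zeta+\frac1{M(\zeta)}\Big).$$

**Corollary 7.** *If $\xi<0$, the holding model is eventually unstable. If $\xi>0$, it is eventually stable. In that case put*
$$C^*=\frac{f^b}{f^b+\xi},\qquad g^*=(1-C^*)g^b+C^*g^c .$$
*Every limit point of $\mathbb P({\rm hold})$ lies in $[pC^*,C^*/p]$, and every limit point of $\mathbb P({\rm delay})$ is within $(1-p^2)/p$ of $g^*$.*

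The proof is in Appendix G. Both formulas depend only on $(\beta,\gamma,r)$, so they become exact as $p\to1$ with these three fixed.

As an illustration, the table takes $\beta=\gamma=1$. Its last two columns are delay probabilities reported in [14].

| $r$ | $p$ | $C^*$ | $g^*$ | Fixed-point heuristic | Simulation, $R_1=250$ |
|---|---|---|---|---|---|
| 0.10 | 0.90 | 0.258 | 0.215 | 0.208 | 0.211 |
| 0.25 | 0.75 | 0.271 | 0.203 | 0.184 | 0.203 |
| 0.50 | 0.50 | 0.272 | 0.181 | 0.144 | 0.178 |

Dimensioning needs no limit. Given targets $\varepsilon_1$ for holding and $\varepsilon_2$ for delay, choose $(s,n)$ with

$$\rho<1,\qquad C\le p\,\varepsilon_1,\qquad \min\Big\{\mathbb P(Q_1^o\ge s),\ \mathbb P(Q_1^c\ge s),\ d+\frac{1-p^2}p\Big\}\le\varepsilon_2 .$$

By Theorems 2–5, both targets are then met. Conversely, every design that meets them has $C\le\varepsilon_1/p$ and $d\le\varepsilon_2+(1-p^2)/p$.

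## 7 Conclusions and future research

The holding model misses the arrival theorem by at most one patient. This is enough to control its main performance measures by explicit formulas, and to bound the wait for a nurse by both the open and the closed model.

Two questions remain. Our counterexample sends $r\to0$, and we have not decided whether the left inequality in (1) also fails in the QED limit with $r$ fixed. Also, the proof of Theorem 1 uses that the state space is planar, so networks with more stations need a different argument.

## Appendix A. Proof of Theorem 1

For $m\ge0$ and $k\in\mathbb Z$ define

$$\psi(m,k)=\sum_{l\le k}\big[q\alpha(m+1,l)-\lambda\pi(m,l)\big]=\lambda\,\mathbb P(N=m)\big[\mathbb P(K_m^d\le k)-\mathbb P(K_m^a\le k)\big],$$

and set $\psi(-1,k)=0$. Then $\psi$ vanishes outside $\mathcal F=\{(m,k):0\le k<m\wedge n\}$, and it tends to zero as $m\to\infty$. By definition,

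$$\psi(m,k)-\psi(m,k-1)=q\alpha(m+1,k)-\lambda\pi(m,k). \tag{A.1}$$

Flow balance for the set $\{N\le m,\ Q_2\le k\}$ gives $\psi(m,k)=\sum_{l\le m}[p\alpha(l,k)-\delta(k+1)\pi(l,k+1)]$. Hence

$$\psi(m,k)-\psi(m-1,k)=p\alpha(m,k)-\delta(k+1)\pi(m,k+1). \tag{A.2}$$

The theorem amounts to

$$0\le\psi(m,k)\le\min\{\lambda\pi(m,k+1),\ q\alpha(m+1,k)\}. \tag{A.3}$$

For $(m,k)\in\mathcal F$ and $j=(m\wedge n)-k$, define

$$\begin{aligned}\mathcal Mf(m,k)={}&p\nu(j)[f(m,k-1)-f(m,k)]+\delta(k+1)[f(m,k+1)-f(m,k)]\\&+\lambda[f(m-1,k)-f(m,k)]+q\nu(j)[f(m+1,k)-f(m,k)].\end{aligned}$$

Call a global minimizer of $f$ *first* if its coordinate $m$ is as small as possible. At a first minimizer in $\mathcal F$ we have $\mathcal Mf>0$, since all four differences are nonnegative and the third is positive.

**Lower bound.** Substitute (A.1) and (A.2) for the four differences in $\mathcal M\psi$. The terms in $\pi(m,k)$, $\pi(m+1,k)$ and $\pi(m,k+1)$ cancel, leaving

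$$\mathcal M\psi(m,k)=-\mathbf 1\{m\ge n\}\,q\delta(k+1)\,[\nu(j)-\nu(j-1)]\,\pi(m+1,k+1)\le0. \tag{A.4}$$

If $\psi$ took a negative value, it would have a first minimizer in $\mathcal F$, contradicting (A.4). So $\psi\ge0$.

**Upper bound.** By (A.1), the function

$$\chi(m,k):=q\alpha(m+1,k)-\psi(m,k)=\lambda\pi(m,k)-\psi(m,k-1)$$

has two expressions. We must show $\chi\ge0$. If this fails, then $\chi$, which vanishes at infinity, has a first minimizer $(m,k)$ with $\chi(m,k)<0$. The two expressions show that $(m,k)$ and $(m,k-1)$ both lie in $\mathcal F$. Let $j=(m\wedge n)-k$.

Suppose $m<n$. The balance equation of state $(m,k)$ is

$$(\lambda+\nu(j)+\delta k)\pi(m,k)=\lambda\pi(m-1,k)+\nu(j+1)[q\pi(m+1,k)+p\pi(m,k-1)]+\delta(k+1)\pi(m,k+1).$$

Apply $\mathcal M$ at $(m,k-1)$ to $f(m',k')=\chi(m',k'+1)=\lambda\pi(m',k'+1)-\psi(m',k')$. The balance equation and (A.4) give

$$\mathcal Mf(m,k-1)=-\lambda\delta\,\pi(m,k+1)-\lambda[\nu(j+1)-\nu(j)]\,\pi(m,k)\le0.$$

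This is impossible at a first minimizer of $f$.

Suppose $m\ge n$. The balance equation of state $(m+1,k)$, multiplied by $\nu(j)$, is

$$(\lambda+\nu(j)+\delta k)\alpha(m+1,k)=\lambda\alpha(m,k)+\nu(j)\big[q\alpha(m+2,k)+p\alpha(m+1,k-1)+\delta(k+1)\pi(m+1,k+1)\big].$$

For $f(m',k')=\alpha(m'+1,k')$ this gives

$$\mathcal Mf(m,k)=-\delta(k+1)[\nu(j)-\nu(j-1)]\,\pi(m+1,k+1)-\delta\,\alpha(m+1,k).$$

With (A.4) we obtain $\mathcal M\chi(m,k)=-q\delta\,\alpha(m+1,k)\le0$, again a contradiction. ∎

## Appendix B. Proof of Theorem 2

**Proof of (7).** Let $m\ge n$ and $0\le k<n$. Summing (A.2) over the levels above $m$ gives

$$\psi(m,k)/p=\theta(k+1)\,\mathbb P(N>m,Q_2=k+1)-\nu(n-k)\,\mathbb P(N>m,Q_2=k). \tag{B.1}$$

Since $\psi\ge0$, comparison with (3) yields the likelihood ratio ordering

$$[\,Q_1\mid N>m\,]\preceq_{\rm lr}J_n . \tag{B.2}$$

Therefore

$$\mathbb E[\nu(Q_1);N>m]\le T_n\,\mathbb P(N>m)\le\mathbb E[\theta Q_2;N>m].$$

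By (2), the left side equals $\Lambda\mathbb P(N\ge m)$. By (B.1) and (A.3), the right side exceeds it by $\sum_k\psi(m,k)/p\le(q/p)\Lambda\mathbb P(N=m)$. Thus

$$\Lambda\,\mathbb P(N=m)\le(T_n-\Lambda)\,\mathbb P(N>m)\le\Lambda\,\mathbb P(N=m)/p,$$

which is (7).

**Proof of (6).** Fix $1\le m\le n$. Let $\mathcal L_m$ be the generator of the blocking model with $m$ beds. For that model define

$$V(x)=\lambda\int_0^\infty\big[\mathbb P_x(N(t)=m)-B_m\big]\,dt,\qquad\text{so that}\qquad\mathcal L_mV=\lambda(B_m-\mathbf 1\{N=m\}).$$

Within $\{N\le m\}$ the holding model has the same transitions. Apply its stationarity to $V\mathbf 1\{N\le m\}$, use (A.1), and sum by parts. This gives

$$\lambda\big[B_m\mathbb P(N\le m)-\mathbb P(N=m)\big]=\sum_{k=0}^{m-1}\psi(m,k)\,[V(m,k+1)-V(m,k)]. \tag{B.3}$$

We claim that each increment of $V$ here lies in $[0,q/p]$.

The blocking process preserves the coordinatewise order on $(N,Q_2)$. Indeed, each jump changes one coordinate by one. If two ordered states share $N$, their arrival rates agree and the upper state has the smaller departure rate. If they share $Q_2$, their return rates agree and the upper state creates content patients faster. So copies started from $(m,k)$ and $(m,k+1)$ can be kept ordered, and the increment is nonnegative.

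Next, $U=N+(q/p)Q_2$ has drift $\lambda-\lambda\mathbf 1\{N=m\}-q\theta Q_2$. Marking the upper copy with a prime,

$$0\le\mathbb E[U'(t)-U(t)]\le\frac qp-\lambda\int_0^t\big[\mathbb P(N'(u)=m)-\mathbb P(N(u)=m)\big]\,du .$$

Letting $t\to\infty$ proves the claim. By (A.3), the right side of (B.3) therefore lies between $0$ and $(q/p)\lambda\mathbb P(N=m)$. This is (6).

**Proof of (8) and (9).** Put $x_l=\mathbb P(N=l\mid N\le l)$ for $1\le l\le n$, and $x_{n+1}=\mathbb P(N>n)$. Define $\tilde x_l$ likewise from $\tilde N$, so that $\tilde x_l=B_l$ for $l\le n$. By (6) and (7), the odds

$$\frac{x_{n+1}}{1-x_{n+1}}=x_n\,\frac{\mathbb P(N>n)}{\mathbb P(N=n)}$$

lie between $p$ and $1/p$ times the odds of $\tilde x_{n+1}$. Hence $x_l\ge p\tilde x_l$ and $\tilde x_l\ge px_l$ for all $l\le n+1$.

For $m\le n$ we have $\mathbb P(N>m)=F(x):=1-\prod_{l=m+1}^{n+1}(1-x_l)$. The function $F$ is increasing. Also $F(px)\ge pF(x)$, because $t\mapsto F(tx)$ is concave on $[0,1]$ and vanishes at zero. This proves (8).

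The case $m=n-1$ is the first part of (9). The second part follows by multiplying (7) by $\mathbb P(N=m)$ and summing over $m\ge n$. ∎

## Appendix C. Proof of Theorem 3

### C.1 An identity for the needy queue

For a function $g$ on $\{0,1,\dots\}$, write $\Delta g(j)=g(j+1)-g(j)$ and $\bar g_m=\mathbb E\,g(J_m)$. For $1\le j\le m$ put

$$h_m(j)=\frac{\mathbb E[g(J_m)-\bar g_m;\,J_m\ge j]}{\nu(j)\,\mathbb P(J_m=j)},\qquad D_m(j)=h_{m+1}(j+1)-h_m(j).$$

Below, terms with a zero coefficient are omitted. By (3),

$$\nu(j)h_m(j)-\theta(m-j)h_m(j+1)=g(j)-\bar g_m,\qquad0\le j\le m. \tag{C.1}$$

Subtract this from the same equation at $(m+1,j+1)$. For $0\le j\le m$ we get

$$\nu(j)D_m(j)-\theta(m-j)D_m(j+1)=\sigma_m(j):=\Delta g(j)-(\bar g_{m+1}-\bar g_m)-\Delta\nu(j)\,h_{m+1}(j+1). \tag{C.2}$$

Using (3) once more,

$$\mathbb E\,\sigma_m(J_m)=0,\qquad\nu(j)\,\mathbb P(J_m=j)\,D_m(j)=\mathbb E[\sigma_m(J_m);J_m\ge j]. \tag{C.3}$$

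Write $m'=m\wedge n$. Equations (C.1) and (A.2) give

$$\mathbb E[g(Q_1)-\bar g_{m'};N=m]=\frac1p\sum_{k<m'}h_{m'}(m'-k)\,[\psi(m,k)-\psi(m-1,k)].$$

Summation by parts in $m$ yields

$$\mathbb E\,g(Q_1)-\mathbb E\,\bar g_{N\wedge n}=-\frac1p\sum_{m=1}^{n-1}\sum_{j=1}^m\psi(m,m-j)\,D_m(j). \tag{C.4}$$

### C.2 The delay probability

Take $g(j)=\mathbf 1\{j\ge s\}$. We claim that

$$\nu(j+1)\,|D_m(j)|\le1,\qquad 1\le j\le m. \tag{C.5}$$

If $m<s-1$, then $D_m=0$. So let $m\ge s-1$, and put $\epsilon=\bar g_{m+1}-\bar g_m\ge0$. Since $g$ is nondecreasing, $h_m$ and $h_{m+1}$ are nonnegative. Thus $\sigma_m\le0$ below $s-1$, $\sigma_m(s-1)\le1-\epsilon$, and $\sigma_m=-\epsilon$ from $s$ on. By (C.3),

$$0\le\mathbb E[\sigma_m(J_m);J_m\ge s-1]\le\mathbb P(J_m=s-1)-\epsilon\,\mathbb P(J_m\ge s-1).$$

By log-concavity, $\mathbb P(J_m\ge j)/\mathbb P(J_m=j)$ is nonincreasing. So for $j\ge s$,

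$$\nu(j+1)D_m(j)=\nu(j)D_m(j)=-\epsilon\,\frac{\mathbb P(J_m\ge j)}{\mathbb P(J_m=j)}\in[-1,0].$$

For $j<s$, solve (C.1) and (C.2) upwards from $j=0$:

$$h_{m+1}(j+1)=\frac{\bar g_{m+1}+\nu(j)h_{m+1}(j)}{\theta(m+1-j)},\qquad D_m(j+1)=\frac{\epsilon+\mu h_{m+1}(j+1)+\nu(j)D_m(j)}{\theta(m-j)},\qquad j\le s-2 .$$

By induction, $h_{m+1}$ and then $D_m$ are nonnegative and nondecreasing on $\{1,\dots,s-1\}$. Now take $j=s-1$ in (C.2), and use $h_{m+1}(s)\ge D_m(s-1)$ and $D_m(s)\le0$. This gives $\nu(s)D_m(s-1)\le1$, and (C.5) follows.

For $m<n$, (A.3) gives $\psi(m,m-j)\le q\nu(j+1)\pi(m+1,m-j)$. With (C.4) and (C.5),

$$|\mathbb P({\rm delay})-\mathbb E\,\bar g_{N\wedge n}|\le q/p .$$

Finally, $\bar g_m$ is nondecreasing with values in $[0,1]$, and $d=\mathbb E\,\bar g_{\tilde N\wedge n}$. By (8), $|\mathbb P(N>m)-\mathbb P(\tilde N>m)|\le q$ for $m<n$. Hence $|\mathbb E\,\bar g_{N\wedge n}-d|\le q$. The total error is at most $q+q/p=(1-p^2)/p$. ∎

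## Appendix D. Proof of Theorem 4

Write $J=J_n$ and $T=T_n$. Define $b(j)=T-\theta(n-j)$ for all $j\ge0$, and

$$\tau(j)=\frac{\mathbb P(J\ge j)}{\nu(j)\,\mathbb P(J=j)}\quad(1\le j\le n),\qquad\tau(j)=\tau(n)\quad(j>n).$$

By (3),

$$\nu(j)\tau(j)=1+\theta(n-j)\tau(j+1),\qquad1\le j\le n. \tag{D.1}$$

**Lemma 8.** *The function $\tau$ is nonincreasing, and $b(j)\tau(j+1)$ is nondecreasing on $\{j:b(j)>0\}$.*

*Proof.* Let $0\le j<n$. Telescoping (3) gives

$$1/\tau(j+1)=\mathbb E[\nu(J)-T+b(J)\mid J>j],$$

which is nondecreasing in $j$. Both $\nu(J)-T$ and $b(J)$ have mean zero. So when $b(j)>0$,

$$\frac1{b(j)\tau(j+1)}=\left(1+\frac{\theta\,\mathbb E[J-j\mid J>j]}{b(j)}\right)\left(1+\frac{{\rm Cov}(\nu(J),\mathbf 1\{J>j\})}{\theta\,{\rm Cov}(J,\mathbf 1\{J>j\})}\right).$$

The first factor is nonincreasing by log-concavity. The ratio of covariances is an average of the nonincreasing sequence $\Delta\nu(l)$, $0\le l<n$, with weights proportional to

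$${\rm Cov}(\mathbf 1\{J>l\},\mathbf 1\{J>j\})=\mathbb P(J\le l\wedge j)\,\mathbb P(J>l\vee j).$$

Passing from $j$ to $j+1$ lowers the weights with $l\le j$ and raises those with $l>j$. So the second factor is nonincreasing too. For $j\ge n-1$, $\tau(j+1)$ is constant and $b$ is increasing. ∎

**A test function.** Let $z=(n-N)^+$ be the number of free beds. Let $Y_z$ be a sum of $z$ independent geometric variables on $\{1,2,\dots\}$, each with mean $1/q$. The function $\Theta(j)=\sum_{l=1}^j\tau(l)$ is increasing and concave. For a state with $j$ needy patients and $z$ free beds, put

$$V=\Theta(j)+\frac qp\,\mathbb E\,\Theta(j+Y_z).$$

Only transitions that change $j$ change $V$. Let $\mathcal L^\uparrow V$ and $\mathcal L^\downarrow V$ be the drifts due to transitions that raise and lower $j$. We claim that

$$\mathcal L^\uparrow V\le\theta(n-j)\tau(j+1),\qquad\mathcal L^\downarrow V\le-\nu(j)\tau(j). \tag{D.2}$$

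*Downward drift.* If $N>n$, then $V=\Theta(j)/p$ and $j$ falls at rate $p\nu(j)$, so equality holds. If $N\le n$, a completion leads to $(j-1,z+1)$ with probability $q$ and to $(j-1,z)$ with probability $p$. This adds to $j+Y_z$ an independent variable of mean zero. By concavity, the second term of $V$ does not increase on average. The first term falls by $\tau(j)$.

*Upward drift.* If $z=0$, only returns raise $j$, and equality holds. Let $z\ge1$, and put $u=\tau(j+1)$ and $v=\mathbb E\,\tau(j+Y_z+1)\le u$. A return raises $V$ by $u+(q/p)v$. An arrival raises it by $u-v\ge0$, because

$$\mathbb E\,\Theta(j+Y_z)=q\,\mathbb E\,\Theta(j+1+Y_{z-1})+p\,\mathbb E\,\Theta(j+1+Y_z).$$

Arrivals have rate $q\Lambda\le qT$, and returns have rate $p(T-b(j+z))$. Hence

$$\mathcal L^\uparrow V\le Tu-b(j+z)(pu+qv).$$

It remains to show that $b(j)u\le b(j+z)(pu+qv)$. If $b(j)\le0$, this follows from $0\le pu+qv\le u$ and $b(j)\le b(j+z)$. If $b(j)>0$, let $X$ equal $j$ with probability $p$ and $j+Y_z$ with probability $q$. Then $\mathbb EX=j+z$. Lemma 8 and Jensen's inequality give

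$$pu+qv=\mathbb E\,\tau(X+1)\ge b(j)u\;\mathbb E\frac1{b(X)}\ge\frac{b(j)u}{b(j+z)} .$$

This proves (D.2).

**The boundary term.** Fix $0\le i<n$. The set $\{Q_1\ge i\}$ is entered and left only through the states $x_m=(m,(m\wedge n)-i)$ with $m\ge i$. By (A.1) and (A.2), the net flow into $x_m$ from $\{Q_1<i\}$ is $\psi(x_{m-1})-\psi(x_m)$, where $\psi(x_{i-1})=0$. Stationarity, applied to the bounded function $V\mathbf 1\{Q_1\ge i\}$, gives

$$0=\mathbb E[\mathcal L^\uparrow V;Q_1\ge i]+\mathbb E[\mathcal L^\downarrow V;Q_1>i]+\sum_{m\ge i}\psi(x_m)\,[V(x_{m+1})-V(x_m)].$$

The last sum is nonpositive, since $\psi\ge0$ and $V$ increases with $z$. By (D.1) and (D.2),

$$\mathbb P(Q_1>i)\le\theta(n-i)\tau(i+1)\,\mathbb P(Q_1=i)=\frac{\mathbb P(J>i)}{\mathbb P(J=i)}\,\mathbb P(Q_1=i).$$

This is the first assertion. Multiplying the conditional probabilities gives

$$\frac{\mathbb P(Q_1\ge i)}{\mathbb P(Q_1\ge l)}\le\frac{\mathbb P(J\ge i)}{\mathbb P(J\ge l)},\qquad 0\le l\le i\le n.$$

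The case $l=0$ is $Q_1\preceq_{\rm st}J$. Since $\mathbb E\,\nu(Q_1)=\mu\sum_{l=1}^s\mathbb P(Q_1\ge l)$, we also get $\mathbb P(Q_1\ge i)/\mathbb E\,\nu(Q_1)\le\mathbb P(J\ge i)/T$ for $i>s$. By (5), $W\preceq_{\rm st}W^c$. ∎

## Appendix E. Proof of Theorem 5

We show that $\mathbb E\,g(Q_1)\le\mathbb E\,g(Q_1^o)$ for two types of function:

- type 1: $g(j)=\mathbf 1\{j\ge i\}$ with $i\ge s$;
- type 2: $g(j)=(j\wedge s)-(j\wedge a)$ with $0\le a\le s$.

This suffices. Both models have $\mathbb E\,\nu(Q_1)=\Lambda$, so type 1 and (5) order the waiting times, and type 2 gives the first inequality in (10). The second holds because $\mathbb P(Q_1^b=j)/\mathbb P(Q_1^o=j)$ is nonincreasing in $j$.

**Step 1: $N^o\preceq_{\rm st}N$.** Start both models empty. Give them the same arrival count $A$ and the same sequence of routing decisions, and let $I(l)$ be the number of decisions to stay among the first $l$. Let $S$ count completed visits and $L$ count completed content periods.

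The content population is $k=I(S)-L$, and $x=A+L-S$ patients are needy or holding. The count $L$ grows at rate $\delta k$. The count $S$ grows at rate $\nu(x)$ in the open model, and at rate $\nu(x\wedge(n-k))$ under holding.

Suppose $S\le S^o$ and $L\le L^o$. If equality holds in one of these, the corresponding rate is no larger under holding. So a coupling preserves both inequalities. Since $l-I(l)$ is nondecreasing, the holding model has had no more departures at any time. Letting time tend to infinity proves the claim.

**Step 2: the ratio $c_m=(\bar g_{m+1}-\bar g_m)/(T_{m+1}-T_m)$ is nondecreasing in $m$.** For any real $c$, the function $G=g-c\nu$ is first nonincreasing and then nondecreasing. So for any real $\ell$, the sequence $y_j=w(j,0)(G(j)-\ell)$ has no subsequence with strict signs $(-,+,-)$.

This property survives the map $y_j\mapsto y_j+ty_{j-1}$ for $t>0$, where $y_{-1}=0$. It also survives pointwise limits. Since $(1+R_2x/l)^l\to e^{R_2x}$ coefficientwise, it holds for

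$$\sum_{j\le m}y_j\frac{R_2^{m-j}}{(m-j)!}=Z_m(\bar G_m-\ell).$$

Hence a strict increase of $\bar G_m$ is never followed later by a strict decrease. As $c$ is arbitrary, $c_m$ is nondecreasing.

From now on take $c=c_{n-1}\ge0$. Then $\bar G_m$ is nonincreasing for $m\le n$ and nondecreasing for $m\ge n$. For type 2 we also have $c\mu\le1$, because $\nu/\mu-g$ is nondecreasing.

**Step 3: $D_m\ge0$ for the function $G$ and $m<n$.** Write $\sigma_m^f$ for the expression in (C.2) formed from a function $f$. It is linear in $f$, and has two further properties:

- If $f$ is nondecreasing, then $\sigma_m^f\le\Delta f$.
- For $e(j)=\nu(j)+\theta j$ we have $\bar e_m=\theta m$ and $h_m\equiv1$, so $\sigma_m^e=0$.

The function $G+\frac{c\mu}{\mu+\theta}e$ is nondecreasing, with increments $\Delta g(j)$ for $j<s$. So $\sigma_m^G(j)\le\Delta g(j)$ for $j<s$. For $j\ge s$, the definition gives $\sigma_m^G(j)=\Delta g(j)-(\bar G_{m+1}-\bar G_m)\ge0$.

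For type 1, it follows that $\sigma_m^G\le0$ below $s-1$ and $\sigma_m^G\ge0$ above $s-1$.

For type 2, it follows that $\sigma_m^G\le0$ below $a$. Moreover, $\frac{1-c\mu}{\mu+\theta}e-G$ is nondecreasing, with zero increments for $a\le j<s$. So $\sigma_m^G\ge0$ from $a$ on.

In both cases $\sigma_m^G$ changes sign at most once, from negative to positive. By (C.3), $D_m\ge0$.

**Step 4.** We now obtain

$$\mathbb E\,G(Q_1)\le\mathbb E\,\bar G_{N\wedge n}\le\mathbb E\,\bar G_{N^o\wedge n}\le\mathbb E\,\bar G_{N^o}=\mathbb E\,G(Q_1^o).$$

The first inequality is (C.4) with $\psi\ge0$ and Step 3. The next two use Steps 1 and 2. The equality holds because $Q_1^o$ given $N^o=m$ is distributed as $J_m$. Adding $c\Lambda$ to both ends completes the proof. ∎

## Appendix F. Proof of Theorem 6

As $\mu\to\infty$ we have $T_n\to\theta n$, so $\rho\to\rho_0<1$. Each $w(j,k)$ is a constant times $\mu^{-j}$. Put

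$$u_\mu(m,j)=\frac{\mathbb P(N=m,\,Q_1=j)}{w(j,(m\wedge n)-j)} .$$

By Theorem 4, $\mathbb P(Q_1\ge j)\le\mathbb P(J_n\ge j)=O(\mu^{-j})$, so $u_\mu$ is uniformly bounded. By (B.2) and (7), it also decays geometrically in $m$, uniformly for large $\mu$. Limits may therefore be interchanged with sums over $m$.

Let $u$ be a subsequential limit. For $j\ge1$, divide the balance equation of $\{N=m,Q_1=j\}$ by $\nu(j)\,w(j,(m\wedge n)-j)$ and let $\mu\to\infty$. This gives

$$u(m,j)=p\,u(m,j-1)+q\,\mathbf 1\{m\le n\}\,u(m-1,j-1)+q\,\mathbf 1\{m\ge n\}\,u(m+1,j). \tag{F.1}$$

The limit of (2) is

$$u(m+1,1)=u(m,0)\quad(m<n),\qquad u(m+1,1)=\rho_0\,u(m,0)\quad(m\ge n).$$

Write $c=u(0,0)$ and $y=\rho_0/\omega<1$. These relations and the case $j=1$ of (F.1) give $u(m,0)=c$ for $m<n$, and $u(m,0)=c(p/\omega)y^{m-n}$ for $m\ge n$.

For $m>n$, boundedness turns (F.1) into $u(m,j)=p\sum_{l\ge0}q^l\,u(m+l,j-1)$. Since $p/(1-qy)=\omega$, induction on $j$ gives

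$$u(m,j)=\begin{cases}c,&m<n,\\ c\,(1-p^j+p\,\omega^{j-1}),&m=n,\\ c\,p\,\omega^{j-1}y^{m-n},&m>n.\end{cases}$$

Using $1-y=p(1-\rho_0)/\omega$, we obtain

$$\frac{\mathbb P(Q_1=j)}{w(j,0)}\to c\left[\sum_{k\le n-j}\frac{R_2^k}{k!}+\frac{R_2^{n-j}}{(n-j)!}\Big(\frac{\omega^j}{1-\rho_0}-p^j\Big)\right].$$

For $j=0$ the limit equals one. This determines $c$, so the limit does not depend on the subsequence. In the blocking model the same ratio tends to $\sum_{k\le n-j}(R_2^k/k!)\big/\sum_{k\le n}(R_2^k/k!)$. In both models $\mathbb P(Q_1>j)=O(\mu^{-j-1})$. Dividing gives (11).

Now choose $\lambda$ so that $R_2=n-\gamma\sqrt n$, and let $n\to\infty$. For $j\in\{n-1,n\}$ the numerator of (11) tends to one, because $\omega=1-q\gamma/\sqrt n$. The central and local limit theorems for the Poisson law give $\sqrt n\,{\rm Er}(n,R_2)\to\phi(\gamma)/\Phi(\gamma)$. So the right side of (11), which does not involve $s$, tends to

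$$\Big(1+\frac{\phi(\gamma)}{\gamma\,\Phi(\gamma)}\Big)^{-1}.$$

This is below $\varepsilon$ for small $\gamma$. Choosing $\gamma$, then $n$, then $\mu$ proves statement 1 and the delay part of statement 2. For $s=n-1$, formula (5) gives $\mathbb EW=\mathbb P(Q_1=n)/\mathbb E\,\nu(Q_1)$. Since $\mathbb E\,\nu(Q_1^b)\le\Lambda$, the claim on mean waits follows. ∎

**Sharpness of Theorem 2.** As $\mu\to\infty$, the ratio in (7) tends to $y/(1-y)=\rho_0/(p(1-\rho_0))$, which is the upper bound. Also, $\mathbb P(N=n\mid N\le n)/B_n$ tends to

$$\frac{p/\omega}{1-(1-p/\omega)\,{\rm Er}(n,R_2)} .$$

This converges to $p$ when $R_2=n-\gamma\sqrt n$ and $n\to\infty$.

## Appendix G. Proof of Corollary 7

The limit of the closed ward is essentially that of [6], and we recall the calculation. For $j=R_1+y\sqrt{R_1}$, equation (3) and $\theta=\mu r/(1-r)$ give

$$\sqrt{R_1}\,\log\frac{\mathbb P(J_n=j+1)}{\mathbb P(J_n=j)}\to\frac{\gamma\sqrt r-ry}{1-r}-(y\wedge\beta),$$

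locally uniformly in $y$. Log-concavity supplies uniform exponential tails. So $(J_n-R_1)/\sqrt{R_1}$ converges in distribution, with uniform integrability, to a variable $Y$ whose log-density has the right side as its derivative.

This density consists of two Gaussian pieces that join at $\beta$. Divided by the density at $\beta$, the masses below and above $\beta$ are

$$\sqrt{1-r}\,M(\zeta)\qquad\text{and}\qquad\sqrt{(1-r)/r}\;M(-\zeta/\sqrt r).$$

Hence $\mathbb P(Y\ge\beta)=g^c$. Also $\mathbb E[\beta-Y\mid Y<\beta]=\sqrt{1-r}\,(\zeta+1/M(\zeta))$, so $\mathbb E[Y\wedge\beta]=\xi$.

It follows that $\sqrt{R_1}(1-\rho)\to\xi$, which proves the stability statements. If $\xi>0$, then (4) gives $C\to C^*$ and $d\to g^*$. Theorems 2 and 3 finish the proof. ∎
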